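# The cost of iterative regularization with a general penalty term—two-sided bounds in Hilbert spaces and application to $L^1$ and TV regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many applications of a linear operator and its adjoint a deterministic method needs in the worst case to meet the discrepancy principle within a sublevel set of a convex penalty. Other operations are not counted. The result holds in Hilbert spaces for every bounded closed convex set $K$, every bound $(\sigma_n)$ on the singular values and every noise level $\delta$. The answer is the least $n$ with $\sigma_nw_n(K)/\sqrt n\le\delta$, where $w_n(K)$ is the sequential fat-shattering width of $K$. For $\sigma_n=n^{-a}$ and the usual sparsity and total variation (TV) penalties with a quadratic term, we find the exact order of the cost, except for a logarithm in the case of planar TV.

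## 1. Introduction

Let $A:\mathcal X\to\mathcal Y$ be a bounded linear operator between real Hilbert spaces. We study the equation

$$Ax=y,\qquad x\in\mathcal X, \tag{1}$$

when only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are available, and prior knowledge about the solution is expressed by a convex penalty $P$.

Boţ and Hein [3] proposed an iteration for $s$-convex penalties which meets the discrepancy criterion $\|Ax-y^\delta\|\le\tau\delta$, $\tau>1$, after $O(\delta^{-s})$ steps. Their aim was to obtain the effect of Tikhonov regularization at a lower cost. They accept a TV denoising problem in every step because $A$ does not enter it. This suggests measuring cost by the number of applications of $A$ and $A^\star$, and asking what the least possible cost is for a given penalty.

Let $K$ be a bounded closed convex set containing a solution, typically a sublevel set of $P$, and let the singular values of $A$ be bounded by $\sigma_1\ge\sigma_2\ge\dots>0$. Denote by $N(\delta)$ the least worst-case cost at which a deterministic method finds $x\in K$ meeting the discrepancy criterion. For infinite-dimensional $\mathcal Y$ we prove

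$$\frac{n(\delta)}{C_\tau\Lambda}-1\le N(\delta)\le C_\tau\Lambda^4n(\delta),\qquad n(\delta):=\min\Big\{n\ge1:\frac{\sigma_nw_n(K)}{\sqrt n}\le\delta\Big\}. \tag{2}$$

The notation is as follows.

- The width $w_n(K)$, given in definition 3.1, depends only on $K$.
- $\Lambda:=\log(e+\sigma_1R/\delta)$, where $R$ bounds the norm on $K$.
- $C_\tau$ depends only on $\tau$.

No compactness, symmetry or uniform convexity is required, and the sequences $(\sigma_n)$ and $(w_n(K))$ need not be regular. Thus the operator and the penalty contribute separate factors, and a non-smooth penalty can need fewer operator applications than the quadratic one. For the TV example of [3], the bound $O(\delta^{-2})$ becomes $O(\delta^{-1/3})$ when a bound on the penalty of the solution is known. Otherwise one logarithmic factor is added.

For balls $K$, the optimality of Krylov methods goes back to Nemirovsky [16]; see [8] for the influence of singular values on conjugate gradients. For general $K$, accelerated gradient methods [1] cost $O(\delta^{-1})$. Smaller counts are known under source conditions [9], which our cost bounds do not assume.

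The exponent 1 was recently lowered to $2/3$, up to logarithms, for matrix games [10] and for smooth minimization over the $\ell^1$-ball [11, 13]. The paper [13] also cites work on a rate $O(1/T^3)$ for quadratics over that ball. We therefore claim no novelty for the $\ell^1$ case with constant $\sigma_n$. Fat-shattering dimensions enter this subject in [4], and slowly moving centres of nested convex sets are used in [11, 14]. These are the closest works known to us.

What (2) adds is a characterization for every bounded convex set, every singular value bound and every accuracy, whose lower bound already holds for linear equations. The main new tool is theorem 3.1. It shows that, after a subspace of moderate dimension is factored out, the widths of a convex set obey the same law as those of an $\ell^1$-ball on all coarser scales. Because $A$ is linear, an algorithm can remove that subspace by applying $A$ to a basis of it.

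Section 2 specifies the problem and section 3 provides the geometry. The algorithm is given in section 4, and its cost and regularization properties in section 5. Section 6 contains the lower bound. Sparsity and TV penalties are treated in section 7.

## 2. Motivation—the residual method

Let $x^\dagger$ solve (1). If a minimizer $x$ of the Tikhonov functional with penalty $P$ has a residual between $\delta$ and $\tau\delta$, comparison with $x^\dagger$ gives

$$P(x)\le P(x^\dagger),\qquad\|Ax-y^\delta\|\le\tau\delta. \tag{3}$$

These two inequalities suffice for the usual convergence theory; compare [7]. We therefore ask for the cheapest way to satisfy them. We first regard $K=\{P\le P(x^\dagger)\}$ as known, and remove this restriction in theorem 5.2. Our standing assumptions are the following.

- **(A1)** $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces and $\dim\mathcal Y=\infty$.
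- **(A2)** $K\subset\mathcal X$ is nonempty, closed and convex, and $\|x\|\le R$ on $K$, where $R>0$.
- **(A3)** $s_j(A):=\inf\{\|A-F\|:\operatorname{rank}F<j\}\le\sigma_j$ for all $j$, where $\sigma_1\ge\sigma_2\ge\dots>0$.

The sequence $(\sigma_j)$ may be constant, so $A$ need not be compact.

**Definition 2.1.** *A method receives $K$, $(\sigma_j)$, $\tau>1$, $\delta>0$ and $y^\delta$. It accesses $A$ only by applying $A$ or $A^\star$ to vectors which it chooses deterministically and adaptively. The cost $N(\delta)$ is the least $N$ for which some method returns, after at most $N$ applications, a point $x\in K$ with $\|Ax-y^\delta\|\le\tau\delta$, whenever (A3) holds and $\|Ax^\dagger-y^\delta\|\le\delta$ for some $x^\dagger\in K$.*

We write $\Pi_V$ for the orthogonal projection onto $V$, and $\Pi_V^\perp:=I-\Pi_V$. Up to section 6, $C$ denotes absolute constants which may change from line to line.

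## 3. Elements of convex geometry

Apart from normalization, the following notion is the sequential fat-shattering dimension of [18].

**Definition 3.1.** *A tree of depth $D$ and margin $\varepsilon>0$ in $S\subset\mathcal X$ consists of leaves $x_\omega\in S$, $\omega\in\{-1,1\}^D$, normals $v_t(\omega)$ of norm at most one, and thresholds $\theta_t(\omega)\in\mathbb R$. Here $v_t$ and $\theta_t$ depend only on $\omega_1,\dots,\omega_{t-1}$, and*

$$\omega_t\big(\langle v_t,x_\omega\rangle-\theta_t\big)\ge\varepsilon\qquad\text{for all }\omega\text{ and }1\le t\le D.$$

*For nonempty bounded $S$, let $D(S,\varepsilon)\ge0$ be the largest such depth. Put $w_n(S):=\sup\{\varepsilon:D(S,\varepsilon)\ge n\}$, with $\sup\emptyset:=0$.*

Summing over $t$ and averaging over $\omega$ gives $D\varepsilon\le R\sqrt D$ for a tree in $K$. Hence

$$w_n(K)\le R/\sqrt n,\qquad n(\delta)\le\lceil\sigma_1R/\delta\rceil. \tag{4}$$

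A *predictor* $f$ assigns a real number to every finite list of vectors from the unit ball. It *follows $x$ within $h$* along $v_1,\dots,v_T$ if $|f(v_1,\dots,v_t)-\langle v_t,x\rangle|\le h$ for all $t\le T$. The next lemma is a version of the covering bound in [18].

**Lemma 3.1.** *Let $\|x\|\le R$ on $S$ and $D(S,\varepsilon)\le n$. For every $T$ there are at most $(1+T\lceil2R/\varepsilon\rceil)^n$ predictors such that, along any list of length at most $T$, every $x\in S$ is followed within $2\varepsilon$ by one of them.*

**Proof.** Divide $[-R,R]$ into $q=\lceil2R/\varepsilon\rceil$ intervals of length at most $\varepsilon$. A vector $v$ divides a set $S'\subset S$ into $q$ slabs according to the value of $\langle v,\cdot\rangle$. Call a slab full if its depth at margin $\varepsilon$ equals that of $S'$. The intervals of two full slabs have distance less than $2\varepsilon$, since otherwise their trees could be joined. So there is a default value within $2\varepsilon$ of all points of these intervals.

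A predictor is specified by at most $n$ exceptional times and a slab index for each of them. It starts with $S'=S$. At an exceptional time it predicts the midpoint of the specified interval and replaces $S'$ by that slab. At other times it predicts the default value. If $S'$ becomes empty, it predicts zero. There are at most $(1+Tq)^n$ such predictors.

Given $x$ and a list, declare a time exceptional when the default errs by more than $2\varepsilon$, and specify the slab containing $x$. The depth then decreases, so this happens at most $n$ times. □

**Lemma 3.2.** *Let $S$ consist of at least two leaves of a tree of depth $D$ and margin $h$. Let $V$ be a finite-dimensional subspace with $\operatorname{diam}\Pi_VS\le h$. Then there are a unit vector $v\perp V$, lying in the span of $V$ and the normals, and subsets $S_\pm\subset S$ with $|S_\pm|\ge|S|/(2D)$, such that*

$$\langle v,x-x'\rangle\ge h\qquad\text{for }x\in S_+,\ x'\in S_-.$$

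**Proof.** Descend from the root, always entering a subtree that holds at least half of the remaining points of $S$. The $D$ discarded subtrees hold $|S|-1\ge|S|/2$ points. Thus at some node both subtrees hold at least $|S|/(2D)$ points. The normal $v'$ of that node separates them by $2h$, so $\Pi_V^\perp v'$ separates them by at least $h$. Normalize this vector. □

To *fix* a unit vector $v$ to precision $\zeta$ will mean passing to a subset of $S$ on which $\langle v,\cdot\rangle$ varies by at most $\zeta$. Inside a ball of radius $R$, this can be done while keeping a fraction $1/\lceil2R/\zeta\rceil$ of the points. Once an orthonormal basis of $V$ has been fixed, $\operatorname{diam}\Pi_VS\le\zeta\sqrt{\dim V}$.

We need Pisier's estimate of the $K$-convexity constant and Sudakov's inequality [17, chapters 2 and 5].

**Proposition 3.1.** *Let $g$ be a standard Gaussian vector in $\mathbb R^m$.*

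*(i) If $F(g)$ takes values in the unit ball of an $m$-dimensional normed space $E$, and $Gu:=\mathbb E[\langle g,u\rangle F(g)]$, then $(\mathbb E\|Gg\|_E^2)^{1/2}\le C\log(1+m)$.*

*(ii) If $S\subset\mathbb R^m$ and $\mathbb E\sup_{x\in S}\langle g,x\rangle\le\Gamma$, then for every integer $k\ge1$ the set $S$ is covered by $2^k$ Euclidean balls of radius $C_1\Gamma/\sqrt k$. Here $C_1\ge1$ is an absolute constant.*

We can now prove the structure theorem. Its first step adapts the argument by which Milman and Pisier [15] compare Gaussian widths with volumes.

**Theorem 3.1.** *Assume (A2). Let $n\ge1$, $D(K,\varepsilon)\le n$ and $\lambda:=\log(e+n+R/\varepsilon)$. There are a power of two $m\ge8$, an integer $L\ge1$, a number $H>0$ and a subspace $Q$ with*

$$m\le Cn\lambda,\qquad L\le C\lambda,\qquad H\le Cm\varepsilon\lambda^2,\qquad\dim Q\le Cn\lambda^2,$$

*such that $S:=\Pi_Q^\perp(K-K)$ lies in the ball of radius $H$ about zero and*

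$$D(S,H/k)\le kL\qquad\text{for }k=1,2,4,\dots,m. \tag{5}$$

**Proof.** The set $B:=K-K$ is symmetric, convex and weakly compact. Take differences of the predictors from lemma 3.1. For a suitable power of two $m$ with $8\le m\le Cn\lambda$, this gives a family $\mathcal F$ with

$$|\mathcal F|\le2^{m/8}$$

which follows every point of $B$ within $4\varepsilon$ along every list of length $m$. Below, $k$ runs through $1,2,4,\dots,m$, and $b:=m/k$.

*Step 1: Gaussian widths.* Let $\mathcal G_j$ be the set of maps $G:\mathbb R^j\to\mathcal X$ of the form $Gu=\mathbb E[\langle g,u\rangle\xi]$. Here $g$ is standard Gaussian and $\xi$ is a random vector with finitely many values in $B$.

Composing $G\in\mathcal G_j$ with a linear isometry $\mathbb R^k\to\mathbb R^j$ gives an element of $\mathcal G_k$. If $G_1,\dots,G_b\in\mathcal G_k$, then

$$b^{-1}[G_1,\dots,G_b]\in\mathcal G_m, \tag{6}$$

as one sees by taking independent pairs $(g_i,\xi_i)$ and averaging the $\xi_i$.

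Let $G\in\mathcal G_m$ be injective, with range $E$. Then $\Pi_EB$ is the unit ball of a norm on $E$. Applying $\mathcal F$ to an orthonormal basis of $E$ shows that $\operatorname{vol}(\Pi_EB)\le|\mathcal F|(8\varepsilon)^m$.

Use proposition 3.1(i) with $F(g)=\mathbb E[\Pi_E\xi\mid g]$, and denote its bound by $\kappa\ge1$. The set $\{u:Gu\in2\kappa\Pi_EB\}$ has Gaussian measure at least $3/4$, and hence volume at least one. Consequently

$$(\det G^\star G)^{1/(2m)}\le\varepsilon_1:=32\kappa\varepsilon\qquad\text{for all }G\in\mathcal G_m. \tag{7}$$

For each $k$, start with $Q_k=\{0\}$. As long as some $G\in\mathcal G_k$ satisfies $s_k(\Pi_{Q_k}^\perp G)>b\varepsilon_1$, add its range to $Q_k$. This cannot happen $b$ times: by Gram–Schmidt orthogonalization, the map (6) would violate (7). We end with $\dim Q_k<m$. Restricting to the leading $k$ right singular vectors, we obtain

$$s_k(\Pi_{Q_k}^\perp G)\le m\varepsilon_1/k\qquad\text{for all }G\in\mathcal G_j,\ j\ge k.$$

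Put $Q_0:=\sum_kQ_k$. Let $V\perp Q_0$ have dimension $j\le m$, and identify $V$ with $\mathbb R^j$. Then $\mathbb E\langle g,\xi\rangle=\operatorname{tr}(\Pi_VG)\le\sum_is_i(\Pi_VG)$. Each block of indices $k\le i<2k$ contributes at most $m\varepsilon_1$. Taking the supremum over $\xi$ gives

$$\mathbb E\sup_{x\in\Pi_VB}\langle g,x\rangle\le\Gamma:=(1+\log_2m)\,m\varepsilon_1. \tag{8}$$

Set $H:=32C_1\Gamma$. For one-dimensional $V$, (8) shows that $\|\Pi_{Q_0}^\perp x\|\le2\Gamma\le H$ on $B$.

*Step 2: localized trees.* Fix $k$ and put

$$h:=H/k,\qquad D:=kL,\qquad q:=\lceil4R\sqrt D/h\rceil,\qquad r:=C_1\Gamma/\sqrt k=h\sqrt k/32.$$

Since $h\ge\varepsilon$, we can choose $L\le C\lambda$, independently of $k$, such that $4Dq\le2^L$. We claim:

(∗) For some $V\perp Q_0$ with $\dim V\le m$, the set $B$ contains no tree of depth $D$ and margin $h$ whose normals are orthogonal to $Q_0+V$.

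Suppose that (∗) fails. Take any $V\perp Q_0$ with $\dim V\le m$, and a corresponding tree. By (8) and proposition 3.1(ii), at least $2^{D-k}\ge(2Dq)^k$ leaves have projections onto $V$ in one ball of radius $r$.

Split these leaves by lemma 3.2, and fix the new normal to precision $h/\sqrt D$ in both parts. Repeat in each part, taking as subspace in the lemma the span of the normals already chosen on that branch. Each level divides the number of points by at most $2Dq$, so $k$ levels are possible.

Select one point $x$ from each of the $2^k$ final parts and replace it by $(x-\bar x)/2\in B$, where $\bar x$ is the mean of the selected points. We obtain a tree $\mathcal T(V)$ in $B$ of depth $k$ and margin $h/4$ with two properties:

- along each branch, the normals are orthonormal and orthogonal to $Q_0+V$;
- the leaves have mean zero, and each leaf $\xi$ satisfies $\|\Pi_V\xi\|\le r$.

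*Step 3: concatenation.* Divide $\omega\in\{-1,1\}^m$ into $b$ blocks of length $k$, and set $V_1:=\{0\}$. The $j$th block selects a branch of $\mathcal T(V_j)$ with leaf $\xi_j$. Adding the normals of this branch to $V_j$ gives $V_{j+1}$. This produces orthonormal vectors $v_1,\dots,v_m$ and the point

$$x_\omega:=b^{-1}(\xi_1+\dots+\xi_b)\in B.$$

For $t$ in block $i$, put $e_t:=\langle v_t,\sum_{j>i}\xi_j\rangle$. The leaves $\xi_j$ with $j<i$ can be absorbed into the threshold. Thus

$$\omega_t\big(\langle v_t,x_\omega\rangle-\theta_t\big)\ge(h/4-|e_t|)/b, \tag{9}$$

where $v_t$ and $\theta_t$ depend only on $\omega_1,\dots,\omega_{t-1}$.

For uniformly distributed $\omega$, the $\xi_j$ are martingale differences. Therefore

$$\mathbb E\sum_te_t^2=\sum_j\mathbb E\|\Pi_{V_j}\xi_j\|^2\le br^2=mh^2/1024.$$

The expected number of indices with $|e_t|>h/8$ is at most $m/16$. So for at least half of all $\omega$ there are at most $m/8$ such indices. At every other index, the right-hand side of (9) is at least $H/(8m)>4\varepsilon$.

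For such an $\omega$, take $f\in\mathcal F$ following $x_\omega$ along $v_1,\dots,v_m$. The sign of $f(v_1,\dots,v_t)-\theta_t$, with $\operatorname{sign}0:=1$, equals $\omega_t$ with at most $m/8$ exceptions. From $f$ and the set of exceptions, $\omega$ can be reconstructed recursively. Hence

$$2^{m-1}\le|\mathcal F|\sum_{i\le m/8}\binom mi\le2^{m/8}\,2^{0.55m},$$

which is false for $m\ge8$. This proves (∗).

Finally, let $Q$ be the sum of $Q_0$ and the spaces given by (∗) for all $k$. Then $\dim Q\le2m(1+\log_2m)$. A tree in $\Pi_Q^\perp B$ lifts to a tree in $B$ with normals orthogonal to $Q$, so (5) follows. □

## 4. Choice of the centres and the algorithm

Our iterates will be projections of a centre onto shrinking convex sets. The centre should have to be changed only rarely.

**Definition 4.1.** *Let $\varepsilon>0$ and $M\in\mathbb N$. An $(\varepsilon,M)$-rule for $S\subset\mathcal X$ consists of a subspace $Q$ with $\dim Q\le M$ and a map $z$ which assigns a centre in $\mathcal X$ to every finite list of unit vectors in $Q^\perp$. It is required that no $x\in S$ and no such list $v_1,\dots,v_M$ satisfy*

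$$\langle v_j,x-z(v_1,\dots,v_{j-1})\rangle\ge\varepsilon,\qquad j=1,\dots,M. \tag{10}$$

A rule remains valid if $\varepsilon$ or $M$ is increased. The next construction combines predictors on several scales, as is also done in online learning [6].

**Lemma 4.1.** *Let $S\ne\emptyset$ lie in the ball of radius $H$ about zero and satisfy (5), with $m=2^J\ge8$ and an integer $L\ge1$. Then $S$ has a $(16H/m,M)$-rule with $Q=\{0\}$ and $M\le CmL\log^2(mL)$.*

**Proof.** Put $h_j:=2^{-j}H$ for $0\le j\le J$, and $\varepsilon:=16h_J$. Choose $M$ of the stated size with

$$M>2m(J+1)L\log(1+2Mm^3). \tag{11}$$

Lemma 3.1 gives families $\mathcal F_j$ of accuracy $2h_j$ for lists of length at most $Mm^2$, with $\log|\mathcal F_j|\le2^jL\log(1+2Mm^3)$.

A *state* consists of an auxiliary list of at most $Mm^2$ unit vectors and a nonempty set $S'\subset S$. Call a tuple $(f_0,\dots,f_J)\in\prod_j\mathcal F_j$ *alive* if some $x\in S'$, its witness, is followed along the list by every $f_j$ within $2h_j$. The potential of the state is

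$$\Phi:=\max_\mu\sum_{j=0}^Jh_j\operatorname{Ent}(\mu_j).$$

Here $\mu$ runs through the probability measures on alive tuples, $\mu_j$ is the $j$th marginal, and $\operatorname{Ent}$ is Shannon entropy. The potential is nonnegative and does not increase when the list is extended. By (11), it is less than $M\varepsilon/32$ for the empty list and $S'=S$.

Consider a state with at most $(M-1)m^2$ vectors. We claim that there is a centre $z$ with the following property. For every unit vector $v$, either $S'\cap\{x:\langle v,x-z\rangle\ge\varepsilon\}$ is empty, or passing to this set and appending $m^2$ suitable vectors lowers the potential by at least $\varepsilon/32$. Using these centres and updates successively defines the rule, because (10) would make the potential negative.

Suppose that the claim is false, and choose a violating vector $v(z)$ for every $z$. Put $z_1:=0$ and $v_i:=v(z_i)$. Let $z_{i+1}$ be the projection of $z_i+\varepsilon v_i/2$ onto the ball of radius $H$. For $x\in S$,

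$$\|z_{i+1}-x\|^2\le\|z_i-x\|^2-\varepsilon\langle v_i,x-z_i\rangle+\varepsilon^2/4.$$

Let $\Delta_i(x)$ be the distance from $x$ to $Z_i:=\{x':\langle v_i,x'-z_i\rangle\ge\varepsilon\}$. Summation gives

$$\frac1{m^2}\sum_{i=1}^{m^2}\Delta_i(x)\ge\frac{3\varepsilon}4-\frac{H^2}{\varepsilon m^2}\ge\frac\varepsilon2. \tag{12}$$

Append $v_1,\dots,v_{m^2}$ to the list, and let $\mu$ attain the potential of the resulting state. Let $\nu$ be any probability measure on its alive tuples. The derivative of the objective at $\mu$ in the direction $\nu-\mu$ is nonpositive. This forces $\nu_j\ll\mu_j$ and yields

$$\sum_jh_j\operatorname{Ent}(\nu_j)\le\Phi-\sum_jh_j\operatorname{KL}(\nu_j\|\mu_j),$$

where $\operatorname{KL}$ denotes relative entropy and $\Phi$ is the potential before the extension.

Let $x$ denote a chosen witness of a tuple drawn from $\mu$. If $\Delta_i(x)>4h_j$, the component $f_j$ of that tuple follows no point of $Z_i$. Hence, if $\nu$ is carried by tuples alive for $S'\cap Z_i$,

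$$\operatorname{KL}(\nu_j\|\mu_j)\ge-\log\mu_j(\operatorname{supp}\nu_j)\ge\mu\{\Delta_i(x)>4h_j\}.$$

Since $\Delta_i(x)\le2H+\varepsilon\le8H$, passing to $S'\cap Z_i$ lowers the potential by at least

$$\mathbb E_\mu\sum_jh_j\mathbf 1\{\Delta_i(x)>4h_j\}\ge\tfrac18\,\mathbb E_\mu\big[\Delta_i(x)-4h_J\big].$$

By (12), this is at least $\varepsilon/32$ for some $i$, contrary to the choice of $v_i$. □

**Corollary 4.1.** *Under the assumptions of theorem 3.1, $K$ has a $(C\varepsilon\lambda^2,\lceil Cn\lambda^4\rceil)$-rule.*

**Proof.** Take $Q$ from theorem 3.1, apply lemma 4.1 to $\Pi_Q^\perp(K-K)$, and translate all centres by a fixed point of $K$. □

The algorithm keeps all previous residual directions, in the spirit of sequential subspace methods [19]. We abbreviate $\Pi_k:=\Pi_{U_k}$.

**Algorithm 4.1.**

**(S0)** *Take an $(\varepsilon,M)$-rule $(Q,z)$ for $K$. Compute $U_0:=AQ$ and apply $A^\star$ to an orthonormal basis of $U_0$. Start with the empty list and $k:=0$.*

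**(S1)** *Put $K_k:=\{x\in K:\|\Pi_k(Ax-y^\delta)\|\le\delta\}$. If $K_k=\emptyset$, STOP and report infeasibility.*

**(S2)** *Let $z$ be the centre of the current list, and let $x_k$ minimize $\|\Pi_Q^\perp(x-z)\|$ over $K_k$. If the minimum exceeds $\varepsilon$, append the normalization of $\Pi_Q^\perp(x_k-z)$ to the list and repeat (S2).*

**(S3)** *Compute $r_k:=Ax_k-y^\delta$. If a convex combination of $r_0,\dots,r_k$ has norm at most $\tau\delta$, STOP and return the same combination of $x_0,\dots,x_k$.*

**(S4)** *Write $(I-\Pi_k)r_k=\rho_ku_k$ with $\rho_k>0$ and $\|u_k\|=1$. Compute $A^\star u_k$ and put $U_{k+1}:=U_k+\mathbb Ru_k$. Increase $k$ by one and go to (S1).*

**Remark 4.1.** The operator $\Pi_kA$ is known from the adjoint applications, so (S1) and (S2) do not use $A$. The minimum in (S2) exists by weak compactness. In (S4) we have $(I-\Pi_k)r_k\ne0$, since otherwise $\|r_k\|\le\delta$. A report of infeasibility proves that no point of $K$ has residual at most $\delta$.

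**Lemma 4.2.** *Assume (A1)–(A3), and let $\gamma>0$ satisfy*

$$\sum_{j=1}^{3M}\log(1+\sigma_j^2/\gamma^2)\le M\log4,\qquad4(\varepsilon\gamma+\delta)\le(\tau-1)\delta\sqrt M. \tag{13}$$

*Then, for every $y^\delta$, algorithm 4.1 stops after at most $8M$ applications of $A$ and $A^\star$.*

**Proof.** Whenever (S2) appends a vector $v$, the optimality condition gives $\langle v,x-z\rangle>\varepsilon$ on $K_k$. The sets $K_k$ are nested, so fewer than $M$ vectors are ever appended.

Step (S0) costs at most $2M$ applications, and each pass through (S3) and (S4) costs two. It therefore suffices to show that $x_{3M}$ is not generated. Suppose that it is.

For $k<3M$, define

$$b_k^2:=\min\big\{\|w\|^2+\gamma^{-2}\|A^\star w\|^2:\ w\in u_k+\operatorname{span}(u_0,\dots,u_{k-1})\big\}\ge1.$$

The product of the $b_k^2$ is the determinant of $I+\gamma^{-2}(\langle A^\star u_i,A^\star u_j\rangle)_{i,j}$. The $u_k$ are orthonormal, so (A3) and (13) bound this determinant by $4^M$. Thus at most $M$ indices have $b_k>2$. Consequently there are $M$ indices $k<3M$ such that $b_k\le2$ and $x_k$, $x_{k+1}$ belong to the same centre.

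For such a $k$ we have $\|\Pi_Q^\perp(x_k-x_{k+1})\|\le2\varepsilon$ and

$$\Pi_{k+1}A(x_k-x_{k+1})=\rho_ku_k+\Pi_kr_k-\Pi_{k+1}r_{k+1}.$$

Test this identity with the vector $w$ attaining $b_k$. Since $w\perp AQ$, we have $A^\star w\perp Q$, and therefore

$$\rho_k\le2\varepsilon\|A^\star w\|+2\delta\|w\|\le4(\varepsilon\gamma+\delta).$$

Average $r_k=\Pi_kr_k+\rho_ku_k$ over these $M$ indices. By orthogonality of the $u_k$, the average has norm at most $\delta+4(\varepsilon\gamma+\delta)/\sqrt M\le\tau\delta$. So the algorithm would already have stopped in (S3). □

## 5. Complexity and convergence results

**Theorem 5.1.** *Assume (A1)–(A3), and let $\delta>0$ and $\tau>1$. There is a rule, independent of $A$ and $y^\delta$, with which algorithm 4.1 stops after at most $C_\tau\Lambda^4n(\delta)$ applications. In particular, $N(\delta)\le C_\tau\Lambda^4n(\delta)$.*

**Proof.** Put

$$n:=n(\delta),\qquad\varepsilon_0:=\min\{2\delta\sqrt n/\sigma_n,\,2R\},\qquad\gamma:=4\delta\sqrt n/\varepsilon_0.$$

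Then $\varepsilon_0>w_n(K)$, so $D(K,\varepsilon_0)<n$. By (4), $\log(e+n+R/\varepsilon_0)\le C\Lambda$. Corollary 4.1 provides an $(\varepsilon,M)$-rule with $\varepsilon=C\varepsilon_0\Lambda^2$ and $M=\lceil C_\tau n\Lambda^4\rceil$, where $C_\tau$ may be taken as large as we wish.

Since $\gamma\ge2\sigma_n$ and $\gamma\ge2\delta/R$, the sum in (13) is at most $2n\Lambda+3M/4$. Moreover, $\varepsilon\gamma\le C\delta\sqrt n\Lambda^2$. Both conditions in (13) therefore hold for large $C_\tau$, and lemma 4.2 applies. □

We now dispense with knowledge of $P(x^\dagger)$.

**Theorem 5.2.** *Assume (A1) and (A3). Let $P:\mathcal X\to[0,\infty]$ be convex and lower semicontinuous, vanish exactly at zero and have bounded sublevel sets. Let $y\ne0$, and let $x^\dagger$ be a solution of (1) with finite and minimal penalty. There is a method, not using $P(x^\dagger)$, with the following properties as $\delta\to0$.*

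*(i) It returns $x^\delta$ satisfying (3) after $O(n(\delta)\log^5(1/\delta))$ applications. Here $n(\delta)$ refers to $K=\{P\le P(x^\dagger)\}$, and the constant may depend on the problem.*

*(ii) We have $P(x^\delta)\to P(x^\dagger)$, and every weak sequential cluster point of $x^\delta$ is a solution with minimal penalty. If $P$ is $s$-convex in the sense of [3], then $x^\delta\to x^\dagger$ in norm.*

*(iii) If $A^\star w\in\partial P(x^\dagger)$, then $P(x^\delta)-P(x^\dagger)-\langle A^\star w,x^\delta-x^\dagger\rangle\le(\tau+1)\|w\|\delta$.*

**Proof.** (i) Put $\tau':=(1+\tau)/2$. Testing a level $r$ means running algorithm 4.1 on $\{P\le r\}$ with $\tau'$ in place of $\tau$. A test either returns a point or proves $r<P(x^\dagger)$.

Test $r=1,2,4,\dots$ until a point $x_+$ is returned at a level $r_+$, and put $r_-:=0$. Bisect $[r_-,r_+]$, updating $r_+$ and $x_+$ after a success and $r_-$ after a failure, until

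$$(1-r_-/r_+)\|y^\delta\|\le(\tau-\tau')\delta.$$

Then $x^\delta:=(r_-/r_+)x_+$ has residual at most $\tau\delta$, and $P(x^\delta)\le r_-\le P(x^\dagger)$.

For small $\delta$, we always have $r_+\ge\min\{P(x):\|Ax-y\|\le\|y\|/2\}$. This minimum is attained, by weak compactness, and is therefore positive. So $O(\log(1/\delta))$ tests suffice.

All tested sets lie in $tK$ with $t:=\max\{2,1/P(x^\dagger)\}$. Since $w_n(tK)=tw_n(K)$, their indices in (2) are at most $\lceil t^2\rceil n(\delta)$. Now apply theorem 5.1.

(ii) The points $x^\delta$ are bounded and $Ax^\delta\to y$. The first two assertions follow from (3) and weak lower semicontinuity. They apply equally to $(x^\delta+x^\dagger)/2$. If $P$ is $s$-convex, then for some $c>0$,

$$c\|x^\delta-x^\dagger\|^s\le P(x^\dagger)-P\big((x^\delta+x^\dagger)/2\big)\to0.$$

(iii) This follows from (3), since $\|A(x^\delta-x^\dagger)\|\le(\tau+1)\delta$. □

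## 6. On the optimality of the approach

We use a resisting oracle with a bidiagonal operator, following the classical pattern of [16]. For a ball, the solution can be rotated away from the queries. For a general convex set this is impossible, and lemma 3.2 takes the place of the rotation.

**Theorem 6.1.** *Assume (A1) and (A2), and let $\delta>0$ and $\tau>1$. For the class of operators given by (A3), the following statements hold.*

*(i) $n(\delta)\le C_\tau\Lambda\,(N(\delta)+1)$.*

*(ii) If $K$ contains the ball of radius $b$ about zero of a $2m$-dimensional subspace, and $\sigma_mb/(2m)>\tau\delta$, then $N(\delta)\ge m$.*

**Proof.** Consider a method using at most $m-1$ applications. By adding idle ones, we may assume that it uses exactly $m-1$. We construct orthonormal vectors $u_1,\dots,u_m\in\mathcal Y$ and mutually orthogonal vectors $f_1,\dots,f_m\in\mathcal X$ of norm at most one. With $f_0:=0$ and a number $c>0$ chosen in advance, put

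$$Ax:=\frac{\sigma_m}2\sum_{j=1}^m\langle f_j-f_{j-1},x\rangle u_j,\qquad y^\delta:=\frac{\sigma_mc}2u_1.$$

This operator has rank at most $m$ and norm at most $\sigma_m$, so it satisfies (A3).

Before the $k$th query, $u_1,\dots,u_k$ and $f_1,\dots,f_{k-1}$ have been chosen. On receiving the query, choose $f_k$ orthogonal to the earlier $f_j$ and to all vectors submitted to $A$ so far. Choose $u_{k+1}$ orthogonal to the earlier $u_j$ and to all vectors submitted to $A^\star$ so far. The answer then depends only on vectors already chosen.

When the method returns $x$, choose $f_m$ in the same way and also orthogonal to $x$. Then $\langle\sum_ju_j,Ax-y^\delta\rangle=-\sigma_mc/2$, so

$$\|Ax-y^\delta\|\ge\frac{\sigma_mc}{2\sqrt m}. \tag{14}$$

On the other hand, if $x^\dagger\in K$ satisfies $\langle f_j,x^\dagger\rangle\in[c,c+\zeta]$ for $1\le j\le m$, then

$$\|Ax^\dagger-y^\delta\|\le\sigma_m\zeta\sqrt m/2. \tag{15}$$

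It remains to choose the $f_j$ so that such a point exists.

(ii) Choose the $f_j$ as unit vectors in the given subspace. This is possible because each is subject to fewer than $2m$ orthogonality conditions. Put $c:=b/\sqrt m$ and $x^\dagger:=c\sum_jf_j\in K$. Then $Ax^\dagger=y^\delta$, and (14) shows that the method fails.

(i) Put $m:=N(\delta)+1$ and $D:=n(\delta)-1$. Suppose that $D\ge C_\tau\Lambda m$ with a large constant $C_\tau$. By the definition of $n(\delta)$, the set $K$ contains a tree of depth $D$ and margin $h:=\delta\sqrt D/\sigma_D$. Put

$$c:=h/2,\qquad\zeta:=\frac\delta{\sigma_1\sqrt{2D}},\qquad q:=\lceil2R/\zeta\rceil.$$

By (4), $\log(2Dq^2)\le C\Lambda$. Hence $(2Dq^2)^m\le2^D$.

We maintain a set $S$ of leaves, initially all of them, and a subspace $V$, initially $\{0\}$. The space $V$ has an orthonormal basis fixed to precision $\zeta$ on $S$. Its dimension will not exceed $2m$, so $\operatorname{diam}\Pi_VS\le\zeta\sqrt{2m}\le h$.

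To choose $f_k$, first add to $V$ the new vector submitted to $A$, or the output, if there is one. Fix the resulting new basis vector. Then apply lemma 3.2. Either $\langle v,\cdot\rangle\ge c$ on $S_+$ or $\langle-v,\cdot\rangle\ge c$ on $S_-$. Keep that part, change the sign of $v$ if necessary, fix $v$ and add it to $V$. Now $\langle v,\cdot\rangle\in[t,t+\zeta]$ on $S$ for some $t\ge c$. Set $f_k:=(c/t)v$.

Each round divides $|S|$ by at most $2Dq^2$. All $m$ rounds can therefore be carried out, and a leaf $x^\dagger$ remains. By (15), its residual is at most $\delta$. By (14), the output has residual at least $\delta\sqrt{D/m}/4>\tau\delta$. This contradicts the definition of $N(\delta)$. □

Theorems 5.1 and 6.1(i) together prove (2).

## 7. Applications

For the penalties of [3] there is an explicit rule which avoids the logarithmic losses of sections 3 and 4. It is a soft version of the classical centre-of-gravity method, with a Laplace distribution in place of volume.

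We use two standard facts. Log-concavity of probability measures on Euclidean spaces is preserved by linear images, weak limits and reweighting with log-concave functions [2]. A real log-concave random variable is at most its mean with probability at least $1/e$ (Grünbaum's inequality; see [12]).

**Lemma 7.1.** *Let $\dim Q\le M$, let $(e_i)$ be a countable orthonormal basis of $Q^\perp$, and let $\eta>0$. If*

$$\sum_i\min\Big\{\frac{|\langle x,e_i\rangle|}\eta,\frac{\langle x,e_i\rangle^2}{\eta^2}\Big\}<\frac M8\qquad\text{for all }x\in K, \tag{16}$$

*then $K$ has a $(12\eta,M)$-rule.*

**Proof.** Identify $Q^\perp$ with a sequence space, and replace $x$ by its coordinates. Let $\xi=(\xi_i)$ have independent entries with density $e^{-|t|/\eta}/(2\eta)$. For $v\in Q^\perp$, the series $\langle v,\xi\rangle$ converges almost surely and in $L^2$, with second moment $2\eta^2\|v\|^2$.

Put $\varepsilon:=12\eta$ and $\varphi_0:=1$. Given unit vectors $v_1,v_2,\dots$, define the centres $z_j\in Q^\perp$ and weights $\varphi_j$ recursively by

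$$\langle v,z_j\rangle=\frac{\mathbb E[\varphi_j(\xi)\langle v,\xi\rangle]}{\mathbb E\varphi_j(\xi)},\qquad\varphi_{j+1}(\xi):=\varphi_j(\xi)\exp\Big(-\Big(1-\frac{\langle v_{j+1},\xi-z_j\rangle}\varepsilon\Big)_+\Big).$$

The first formula is a bounded linear functional of $v$, so $z_j$ exists.

Under the weight $\varphi_j$, the variable $\langle v_{j+1},\xi-z_j\rangle$ is log-concave with mean zero. Hence $\mathbb E\varphi_{j+1}\le(1-e^{-1}+e^{-2})\mathbb E\varphi_j$, which gives

$$\log\mathbb E\varphi_M(\xi)\le-M/4.$$

Suppose that $x\in K$ satisfies (10). Then $\log\varphi_M(x+\xi)\ge-\sum_j|\langle v_j,\xi\rangle|/\varepsilon$. The relative entropy of the law of $x+\xi$ with respect to that of $\xi$ equals

$$\sum_i\big(|x_i|/\eta+e^{-|x_i|/\eta}-1\big),$$

which is less than $M/8$ by (16). A change of measure and Jensen's inequality give

$$\log\mathbb E\varphi_M(\xi)\ge\mathbb E\log\varphi_M(x+\xi)-\frac M8\ge-\frac{\sqrt2M}{12}-\frac M8>-\frac M4.$$

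This is a contradiction. □

**Theorem 7.1.** *Assume (A1). Let $\sigma_j=j^{-a}$ with $a\ge0$, and let*

$$K=\Big\{x:P_0(x)+\frac1{2\beta}\|x\|^2\le r\Big\},\qquad\beta,r>0,$$

*where $P_0$ and $\mathcal X$ are taken from table 1. Then, for small $\delta$,*

$$c\,\delta^{-1/(1+a+\alpha)}\le N(\delta)\le C\,\delta^{-1/(1+a+\alpha)},$$

*except that for planar TV the upper bound holds with $\delta^{-1}\log(1/\delta)$ in place of $\delta^{-1}$. The positive constants do not depend on $\delta$. In the rows with $\alpha>0$, the upper bound is also uniform in $\beta$.*

**Table 1.** The gain $\alpha$ contributed by the penalty.

| $P_0$ | $\mathcal X$ | $\alpha$ |
|---|---|---|
| $L^1$-norm | $L^2((0,1)^d)$, $d\ge1$ | $0$ |
| $\ell^1$-norm | $\ell^2$ | $1/2$ |
| TV | $L^2(0,1)$ | $1$ |
| TV | $L^2((0,1)^2)$ | $1/2$ |
| TV | $L^2((0,1)^d)$, $d\ge3$ | $0$ |

**Proof.** In sections 7.1 and 7.2 we verify two statements for each row and all $M,m\ge1$.

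- **(U)** Condition (16) holds with $\eta=CM^{-1/2-\alpha}$, multiplied by $1+\log M$ for planar TV. If $\alpha>0$, only $P_0(x)\le r$ is used.
- **(L)** On some $2m$-dimensional subspace, $P_0(x)\le Cm^\alpha\|x\|$.

For $\gamma=C_aM^{-a}$, the sum in (13) is at most $M\int_0^3\log(1+C_a^{-2}t^{-2a})\,\mathrm dt$. This is at most $M\log4$ when $C_a$ is large. By (U) and lemma 7.1, the second condition in (13) holds once $M\ge64/(\tau-1)^2$ and $CM^{-1-a-\alpha}\le\delta$, with the additional logarithm for planar TV. Lemma 4.2 gives the upper bounds.

By (L), $K$ contains a $2m$-dimensional ball of radius $cm^{-\alpha}$. Theorem 6.1(ii) gives the lower bounds. □

### 7.1. Sparse reconstruction

Whenever $\|x\|\le R$ on $K$, condition (16) holds with $Q=\{0\}$ and $\eta=3R/\sqrt M$. This proves (U) for both rows with $\alpha=0$. For the $L^1$-norm, (L) follows from $\|x\|_{L^1}\le\|x\|_{L^2}$.

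For the $\ell^1$-norm, take $Q=\{0\}$, the standard basis and $\eta=9r/M$. Statement (L) holds on the first $2m$ coordinates.

### 7.2. TV regularization

For $d=1$, we use the Haar basis. The primitive of a normalized Haar function of level $j$ is bounded by $2^{-j/2}$. Integration by parts shows that the coefficients of $x$ on that level have absolute sum at most $2^{-j/2}TV(x)$. Let $Q$ consist of the step functions on $2^J$ equal intervals, where $M/2<2^J\le M$. The remaining coefficients have absolute sum at most $CrM^{-1/2}$, which proves (U).

For $d=2$, let $Q$ consist of the constants. Cohen, DeVore, Petrushev and Xu [5] proved that the $i$th largest absolute value of the nonconstant, $L^2$-normalized Haar coefficients of $x$ is at most $C\,TV(x)/i$. The sum in (16) is therefore bounded by

$$\frac{Cr(1+\log M)}\eta+\frac{Cr^2}{M\eta^2},$$

and (U) follows.

For (L), take the span of the indicator functions of $2m$ disjoint open cubes of side $t$. On this space,

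$$TV(x)\le2d\,t^{d/2-1}\sqrt{2m}\,\|x\|.$$

Choose $t=1/(2m)$ for $d\le2$, and $t$ sufficiently small for $d\ge3$.

**Example 7.1.** The experiments in [3] use the integration operator on $L^2(0,1)$, whose singular values are $2/((2j-1)\pi)\le1/j$. Algorithm 4.1 needs $O(\delta^{-1/2})$ applications for the $L^1$ penalty of that paper and $O(\delta^{-1/3})$ for its TV penalty. If $P(x^\dagger)$ is unknown, the search in theorem 5.2 multiplies these bounds by $\log(1/\delta)$.

## 8. Summary

In Hilbert spaces, the deterministic worst-case number of operator applications needed to meet the discrepancy principle within a bounded closed convex set equals $n(\delta)$ up to logarithmic factors. For the penalties of theorem 5.2, one further logarithm gives a regularization method that needs no bound on the penalty of the solution. For the penalties of table 1 and $\sigma_j=j^{-a}$, the order is exact, apart from a logarithm for planar TV.

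These are statements about operator applications, not about running time. The general rule of section 4 is not a practical procedure, and the explicit rule of section 7 requires barycentres of log-concave measures. Efficient implementations, randomized methods and the Banach space setting of [3] are not covered.
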